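# A SHARP CENTERING THRESHOLD FOR POLYNOMIAL LONG-STEP PATH FOLLOWING WITH THE AHO DIRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a polynomial long-step path-following method for the monotone semi-definite LCP that uses the unmodified direction of Alizadeh, Haeberly, and Overton (AHO). It starts from any strictly feasible point in a wide neighborhood defined by the symmetrized product, and its step-size rule allows controlled exits from that neighborhood. For every fixed centering parameter $\sigma\in(1/3,1)$, it reduces the gap by a factor $\epsilon$ in $O(n^{5/2}\ln(1/\epsilon))$ iterations, or $O(n^{2}\ln(1/\epsilon))$ for a two-sided neighborhood of fixed width. At $\sigma=1/3$ these bounds gain one logarithm. The number $1/3$ is sharp. For fixed $\sigma\in(0,1/3)$ and $n\ge3$, the worst-case number of AHO iterations from the same neighborhood, with the best possible common primal-dual step sizes in $(0,1]$, is $\epsilon^{-(1-3\sigma)/(2-2\sigma)}$ up to constant and logarithmic factors.

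## 1 Introduction

The direction of Alizadeh, Haeberly, and Overton (AHO) [1] is Newton's direction for the equation $xy+yx=2\mu e$. It is one of the basic search directions for semi-definite linear programming (SDLP) and the monotone semi-definite linear complementarity problem (SDLCP), but its complexity theory has been confined to narrow neighborhoods of the central path. There, Monteiro [9] proved polynomiality of short-step and predictor-corrector methods. Long-step methods, which follow Kojima, Mizuno, and Yoshise [4] in using a wide neighborhood and a centering parameter independent of the dimension, were shown to be polynomial by Monteiro and Zhang [11] for a class of directions that does not contain the AHO direction (see [7, 18] for later wide-neighborhood work). Kojima, Shida, and Shindoh [5] did use the AHO direction in a wide neighborhood. They proved global convergence and, under strict complementarity, quadratic convergence, but no polynomial bound. The recent higher-order AHO method of [8] again works close to the central path.

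One obstacle is that the direction need not exist. Sufficient conditions for existence were given in [10, 14, 15]. Tseng [16] derived them from the strict monotonicity of a single linear mapping, showed that this property can fail moderately far from the central path, and noted the resulting difficulty of proving a polynomial bound for long-step AHO methods. We take up that question and find that the answer depends on the centering parameter.

We use the notation of [16]. Fix a block structure, and let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with that structure, where $n\ge2$. Let $\mathcal S_{++}$ be its positive definite cone and $e$ the identity, and put $x\circ y:=(xy+yx)/2$. As in [6], a *problem* is an affine subspace $\mathcal F\subset\mathcal S\times\mathcal S$ of dimension $\dim\mathcal S$ whose parallel subspace $\mathcal F_0$ satisfies $\langle u,v\rangle\ge0$ for all $(u,v)\in\mathcal F_0$. A *solution* is a positive semi-definite pair $(x,y)\in\mathcal F$ with $\langle x,y\rangle=0$. This covers graphs of monotone affine mappings and primal-dual pairs of SDLPs.

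Let $\mathcal F_{++}:=\mathcal F\cap(\mathcal S_{++}\times\mathcal S_{++})$. The *gap* of $(x,y)\in\mathcal F_{++}$ is $\mu:=\langle x,y\rangle/n$. The AHO direction with centering parameter $\sigma$ is the solution of

$$Au+Bv=\sigma\mu e-x\circ y,\qquad (u,v)\in\mathcal F_0,\qquad\text{where}\quad Au:=y\circ u,\quad Bv:=x\circ v. \tag{1}$$

An *AHO step* moves to $(x+\alpha u,y+\alpha v)\in\mathcal F_{++}$ with $\alpha\in(0,1]$. For $0<\gamma<1<\Gamma\le n$, define

$$\mathcal C:=\Big\{w\in\mathcal S:\ \gamma\frac{\mathrm{tr}[w]}n e\preceq w\preceq\Gamma\frac{\mathrm{tr}[w]}n e\Big\},\qquad \mathcal N:=\{(x,y)\in\mathcal F_{++}:\ x\circ y\in\mathcal C\}. \tag{2}$$

The set $\mathcal C$ is a convex cone with $e$ in its interior. When $\Gamma=n$ the upper bound is redundant. Then $\mathcal N$ is a one-sided wide neighborhood of the kind used in [5], and for diagonal matrices it is the neighborhood of [4].

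Our results concern the number of steps needed to multiply the gap by at most $\epsilon\in(0,1/8]$. Put

$$L:=\ln(1/\epsilon),\qquad \chi:=\frac{1-3\sigma}{2(1-\sigma)}.$$

First, we give a step-size rule that, from any point of $\mathcal N$, needs $O(\sqrt\Gamma n^2L)$ AHO steps if $\sigma>1/3$ and $O(\sqrt\Gamma n^2L^2)$ steps if $\sigma=1/3$ (see Prop. 3 and Cor. 1). In its simplest form, for SDLP, the rule takes the longest step that ends in $\mathcal N$, but never a step shorter than an explicit number $\bar\alpha$. The iterates may thus leave $\mathcal N$. We prove that the direction continues to exist and that the eigenvalues of $xy$ stay above $\gamma\mu/2$. To our knowledge, this is the first polynomial bound for the AHO direction with a wide neighborhood and a fixed centering parameter. When the Jacobian is nonsingular at a solution, unit steps are eventually accepted, and quadratic convergence can be added without losing the bound (see Prop. 4).

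Second, for $0<\sigma<1/3$, our rule needs $O(\sqrt\Gamma n^2L^2\epsilon^{-\chi})$ steps, while on certain $3\times3$ SDLPs *every* choice of step sizes needs a constant times $\epsilon^{-\chi}$ steps (see Prop. 5). This determines the exponent of $1/\epsilon$ in the worst-case complexity for every $\sigma\in(0,1)$ (see Cor. 2).

Third, we consider starting points that are close to the central path in the usual scaled sense but need not lie in $\mathcal N$. The bounds for $\sigma\ge1/3$ remain valid, and the factor $L^2$ at $\sigma=1/3$ is necessary. For $\sigma<1/3$, there may be no step sizes that drive the gap to zero (see Prop. 6). Muramatsu and Vanderbei [12] found failure of convergence in the affine-scaling case $\sigma=0$.

All of our iterates are feasible, and $x$ and $y$ use the same step size. The lower bounds use starting points arbitrarily close to, but not on, the central path. They do not apply to methods that alternate small and large values of $\sigma$, such as the predictor-corrector method of [9]. We do not know whether the powers of $n$ in our upper bounds can be lowered.

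Below, $\langle g,h\rangle:=\mathrm{tr}[g^Th]$ and $\|\cdot\|$ is the Frobenius norm, also for nonsymmetric matrices. We write $x\preceq y$ if $y-x$ is positive semi-definite. The mappings $A,B$ in (1) are self-adjoint and invertible. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\sigma$ and $\gamma$.

## 2 The Results

By (1), an AHO step of size $\alpha$ leads to a pair $(x_+,y_+)$ with gap $\mu_+$, where

$$x_+\circ y_+=(1-\alpha)\,x\circ y+\alpha\sigma\mu e+\alpha^2u\circ v, \tag{3}$$

$$\mu_+=(1-\alpha(1-\sigma))\mu+\alpha^2\langle u,v\rangle/n\ \ge\ (1-\alpha(1-\sigma))\mu. \tag{4}$$

The usual long-step analysis absorbs the last term of (3) into the preceding one. We instead let these terms accumulate. Call $\rho\in\mathcal S$ a *defect* of $(x,y)$ if

$$\mathrm{tr}[\rho]=0\qquad\text{and}\qquad x\circ y-\rho\in\mathcal C.$$

Defects will be measured in the second of the dual norms

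$$\|d\|_x:=\|x^{-1/2}dx^{1/2}\|=\mathrm{tr}[dxdx^{-1}]^{1/2},\qquad \|r\|_x^*:=\max\{\langle r,d\rangle:\ d\in\mathcal S,\ \|d\|_x\le1\}.$$

For any block-diagonal $g$ and any $d\in\mathcal S$, we have $\mathrm{tr}[gd]=\mathrm{tr}[(x^{-1/2}gx^{1/2})(x^{-1/2}dx^{1/2})]$. Hence

$$\|(g+g^T)/2\|_x^*\le\|x^{-1/2}gx^{1/2}\|. \tag{5}$$

The first proposition shows that a small defect suffices for the direction to exist and to be bounded independently of the condition number of $x$. The substitution $u=Bd$, the identity (10), and the use of $x^{-1/2}dx^{1/2}$ are taken from [16].

**Proposition 1** *Suppose $(x,y)\in\mathcal F_{++}$ has a defect $\rho$ with $\|\rho\|_x^*\le\gamma\mu/4$. Then the eigenvalues of $xy$ lie in $[3\gamma\mu/5,\ 3\Gamma\mu/2]$, and $AB$ is strictly monotone. For every $\sigma\in[0,1]$, the system (1) has a unique solution, and it satisfies*

$$\|x^{-1/2}ux^{-1/2}\|\le\frac{8\sqrt n}\gamma,\qquad \|y^{-1/2}vy^{-1/2}\|\le\frac{8\sqrt n}\gamma,\qquad \langle u,v\rangle\le\frac{2n\mu}\gamma, \tag{6}$$

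$$\|x^{-1/2}uvx^{1/2}\|\le56\sqrt\Gamma\,\gamma^{-3/2}n\mu. \tag{7}$$

**Proof.** Let $z:=x^{1/2}yx^{1/2}$ and $w:=x\circ y-\rho$, so that $\gamma\mu e\preceq w\preceq\Gamma\mu e$. Define a linear mapping $G$ on $\mathcal S$ by

$$Gr:=x^{1/2}(B^{-1}r)x^{1/2}=2\int_0^\infty x^{1/2}\exp(-tx)\,r\,\exp(-tx)x^{1/2}\,dt.$$

It preserves $\preceq$, and $Ge=e$ and $G(x\circ y)=z$. In an eigenbasis of $x$, with eigenvalues $\xi_i$, it multiplies the $(i,j)$ entry by $2\sqrt{\xi_i\xi_j}/(\xi_i+\xi_j)$. Thus $G$ is self-adjoint and

$$\|Gr\|_x^2=\sum_{i,j}\frac{4\xi_j^2}{(\xi_i+\xi_j)^2}r_{ij}^2=\sum_{i,j}\frac{2(\xi_i^2+\xi_j^2)}{(\xi_i+\xi_j)^2}r_{ij}^2\le2\|r\|^2.$$

It follows that $\|G\rho\|^2=\langle\rho,G(G\rho)\rangle\le\sqrt2\|\rho\|_x^*\|G\rho\|$, so $\|G\rho\|\le\sqrt2\gamma\mu/4$. Since $z=Gw+G\rho$ is similar to $xy$, the eigenvalue bounds follow.

For $d\in\mathcal S$, put $c:=x^{-1/2}dx^{1/2}$ and $|d|:=\mathrm{tr}[dxdy]^{1/2}$. The norm $|d|$ is unchanged if $x$ and $y$ are interchanged, and

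$$|d|^2=\|z^{1/2}c\|^2\ge(\gamma\mu/2)\|c\|^2. \tag{8}$$

Since $\|d^2\|_x=\|c^2\|\le\|c\|^2$, we get

$$|\mathrm{tr}[d\rho d]|=|\langle\rho,d^2\rangle|\le(\gamma\mu/4)\|c\|^2\le|d|^2/2. \tag{9}$$

Expanding the products and using (9) and $w\succeq0$ gives

$$2\langle d,ABd\rangle=2\langle y\circ d,x\circ d\rangle=|d|^2+\mathrm{tr}[d(x\circ y)d]\ge|d|^2/2. \tag{10}$$

So $AB$ is strictly monotone. For $(u,v)\in\mathcal F_0$, write $u=Bd$. Then

$$\langle d,Au+Bv\rangle=\langle d,ABd\rangle+\langle u,v\rangle\ge|d|^2/4+\langle u,v\rangle. \tag{11}$$

Hence $(u,v)\mapsto Au+Bv$ is injective on $\mathcal F_0$. Since $\dim\mathcal F_0=\dim\mathcal S$, the system (1) has a unique solution.

Now let $(u,v)$ be that solution. The left-hand side of (11) equals $\mathrm{tr}[(\sigma\mu e-z)c]$. By (8), this is at most $R|d|$, where

$$R^2:=\|(\sigma\mu e-z)z^{-1/2}\|^2=\sigma^2\mu^2\mathrm{tr}[z^{-1}]+(1-2\sigma)n\mu\le\Big(\frac{2\sigma^2}\gamma+1-2\sigma\Big)n\mu\le\frac{2n\mu}\gamma.$$

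[For the last inequality, use convexity in $\sigma$ and check $\sigma=0,1$.] Thus $|d|\le4R$ and $\langle u,v\rangle\le R|d|-|d|^2/4\le R^2$. Since $x^{-1/2}ux^{-1/2}=(c+c^T)/2$, the first bound in (6) follows from (8). Writing $v=Ad'$ and interchanging $x$ and $y$ gives $|d'|\le4R$ and the second bound.

Finally, $x^{1/2}vx^{1/2}$ is the symmetric part of $zc'$, where $c':=x^{-1/2}d'x^{1/2}$. Its norm is therefore at most

$$\sqrt{3\Gamma\mu/2}\,|d'|\le4\mu\sqrt{3\Gamma n/\gamma}.$$

Multiplying this by the first bound in (6) and using $32\sqrt3<56$ proves (7). ∎

The norm $\|\cdot\|_x^*$ changes with $x$, and estimating the change one step at a time would lose too much. The next proposition compares two iterates directly, however many steps separate them. It rests on a standard use of monotonicity (cf. [17] for linear programming). The important feature is the exponent $1/2$.

**Proposition 2** *Let $(x,y),(x',y')\in\mathcal F_{++}$ have gaps $\mu\le\mu'$. Suppose the eigenvalues of $xy$ and $x'y'$ are at least $\gamma\mu/2$ and $\gamma\mu'/2$, respectively. Then*

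$$\|r\|_x^*\le\frac{2n}\gamma\Big(\frac{\mu'}\mu\Big)^{1/2}\|r\|_{x'}^*\qquad\text{for all }r\in\mathcal S.$$

**Proof.** Let $s:=2\langle x',y\rangle/(\gamma\mu)$ and $t:=2\langle x,y'\rangle/(\gamma\mu')$. From $y\succeq(\gamma\mu/2)x^{-1}$ we get $\mathrm{tr}[x^{-1}x']\le s$, so $x'\preceq sx$. Likewise $x\preceq tx'$, so $(x')^{-1}\preceq tx^{-1}$. Therefore $\|d\|_{x'}^2\le st\|d\|_x^2$ for all $d\in\mathcal S$, and by duality $\|r\|_x^*\le\sqrt{st}\,\|r\|_{x'}^*$.

Since $\langle x-x',y-y'\rangle\ge0$, we have

$$\langle x',y\rangle+\langle x,y'\rangle\le n\mu+n\mu'\le2n\mu'. \tag{12}$$

The product of the two terms on the left is thus at most $(n\mu')^2$, and $st\le4n^2\mu'/(\gamma^2\mu)$. ∎

These propositions suggest where $1/3$ comes from. Under small steps, (3) and (4) make an old defect decay like $\mu^{1/(1-\sigma)}$. It must stay below a multiple of $\mu$ in a norm that can grow like $\mu^{-1/2}$. This asks for $1/(1-\sigma)\ge3/2$.

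We now describe the method. Fix $\sigma\in(0,1)$ and $q\in[1,3/2]$ with $q(1-\sigma)<1$, and let

$$\tau:=1-q(1-\sigma),\qquad \delta:=\frac{\gamma^2(\sigma\epsilon)^{3/2-q}}{8n},\qquad \bar\alpha:=\frac{(1-\sigma)\tau\delta\gamma^{3/2}}{56\,n\sqrt\Gamma}. \tag{13}$$

If $\sigma>1/3$, we can take $q=3/2$, and then none of these numbers depends on $\epsilon$. Call a move from $(x,y)$ to $(x_+,y_+)\in\mathcal F_{++}$ *admissible* if $\mu_+\le\mu$ and at least one of the following holds:

(a) $(x_+,y_+)\in\mathcal N$;

(b) the move is an AHO step with $\sigma\mu e+\alpha\,u\circ v\in\mathcal C$;

(c) the move is an AHO step with $\alpha\|x^{-1/2}uvx^{1/2}\|\le\tau\delta\mu$.

Test (a) is the classical long-step test. Test (b) can accept long steps while the iterate is outside $\mathcal N$, and test (c) supplies a lower bound on the step size. The tests use no earlier iterates, and no defect is ever computed.

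**The long-step method.** *Start at $(x_0,y_0)$ with gap $\mu_0$. While the gap exceeds $\epsilon\mu_0$, solve (1) and make any admissible move whose gap is no larger than that of the AHO step of size $\bar\alpha$.*

For example, one may backtrack from $\alpha=1$ and use $\bar\alpha$ if no longer step qualifies. Safeguards that bound the step size from below have been used before, for instance in [13], where the direction is modified so as to stay in the neighborhood. Here the direction is kept and the neighborhood may be left. The following is our main result.

**Proposition 3** *Suppose $(x_0,y_0)\in\mathcal F_{++}$ has a defect $\rho_0$ with $\|\rho_0\|_{x_0}^*\le\delta\mu_0$. Let $(x_k,y_k)$, with gaps $\mu_k$, be generated by any admissible moves, stopping as soon as $\mu_k\le\epsilon\mu_0$. Then every iterate satisfies the hypothesis of Prop. 1. Moreover, at every iterate the AHO step of size $\bar\alpha$ is admissible and multiplies the gap by at most $1-(1-\sigma)\bar\alpha/2$. In particular, the long-step method is well defined and stops within $\lceil2L/((1-\sigma)\bar\alpha)\rceil$ iterations.*

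**Proof.** Assign to each move one of the tests that it passes. If move $j$ has type (b) or (c), let $\alpha_j$ and $(u_j,v_j)$ be its step size and direction. Define

$$\rho_{j+1}:=\begin{cases}0&\text{for type (a)},\\ (1-\alpha_j)\rho_j&\text{for type (b)},\\ (1-\alpha_j)\rho_j+\alpha_j^2\big(u_j\circ v_j-\langle u_j,v_j\rangle e/n\big)&\text{for type (c)}.\end{cases}$$

Since $\mathcal C$ is a convex cone containing $e$, (3) shows inductively that $\rho_j$ is a defect of $(x_j,y_j)$. Apply (5) with $g=u_jv_j-\langle u_j,v_j\rangle e/n$, noting that passing to the traceless part of a matrix does not increase its norm. For types (b) and (c), this gives

$$\|\rho_{j+1}-(1-\alpha_j)\rho_j\|_{x_j}^*\le\alpha_j\tau\delta\mu_j. \tag{14}$$

We prove by induction on $k$ that

$$\|\rho_k\|_{x_k}^*\le\gamma\mu_k/4. \tag{15}$$

This holds for $k=0$ because $\delta\le\gamma/4$. Suppose it holds at all indices below $k$. If the last move has type (a), there is nothing to prove. Otherwise, (4) gives $\mu_k\ge\sigma\mu_{k-1}>\sigma\epsilon\mu_0$.

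Assume for the moment that the eigenvalues of $x_ky_k$ are at least $\gamma\mu_k/2$. The earlier iterates have the corresponding property by Prop. 1. Since $1\le\mu_j/\mu_k\le1/(\sigma\epsilon)$ for $j\le k$, Prop. 2 and (13) yield

$$\|r\|_{x_k}^*\le\frac\gamma{4\delta}\Big(\frac{\mu_j}{\mu_k}\Big)^{q-1}\|r\|_{x_j}^*,\qquad j=0,\dots,k. \tag{16}$$

We now measure all the defects in the single norm $\|\cdot\|_{x_k}^*$, and claim that

$$\|\rho_j\|_{x_k}^*\le\frac\gamma4\,\mu_j^q\,\mu_k^{1-q},\qquad j=0,\dots,k. \tag{17}$$

For $j=0$, this follows from (16) and the hypothesis. Suppose it holds for some $j<k$. If move $j$ has type (a), then it holds for $j+1$. Otherwise, (14) and (16) give

$$\|\rho_{j+1}\|_{x_k}^*\le(1-\alpha_j+\alpha_j\tau)\,\frac\gamma4\,\mu_j^q\,\mu_k^{1-q}.$$

By Bernoulli's inequality and (4),

$$1-\alpha_j+\alpha_j\tau=1-q\alpha_j(1-\sigma)\le(1-\alpha_j(1-\sigma))^q\le(\mu_{j+1}/\mu_j)^q.$$

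This proves (17), whose case $j=k$ is (15).

It remains to remove the assumption on the eigenvalues of $x_ky_k$. Replace the last step size by any $\alpha\in(0,\alpha_{k-1}]$. The shorter step is admissible and of the same type, because $\mathcal F_{++}$ and $\mathcal C$ are convex and the gap in (4) is convex in $\alpha$. Let $\ell(\alpha)$ be the least eigenvalue of $x_+y_+$ divided by $\mu_+$ at its endpoint. The function $\ell$ is continuous on $[0,\alpha_{k-1}]$, and $\ell(0)\ge3\gamma/5$. The preceding argument and Prop. 1 show that $\ell(\alpha)\ge\gamma/2$ implies $\ell(\alpha)\ge3\gamma/5$. Thus $\ell$ takes no value in $[\gamma/2,3\gamma/5)$, and so $\ell(\alpha_{k-1})\ge3\gamma/5$. This completes the induction.

Hence (6) and (7) hold at every iterate. By (13), $\bar\alpha\le(1-\sigma)\gamma/(448n^2)$. The first two bounds in (6) then show that the step of size $\bar\alpha$ stays in $\mathcal F_{++}$, and (7) shows that it passes test (c). Finally, (4) and (6) give

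$$\mu_+/\mu\le1-(1-\sigma)\bar\alpha+2\bar\alpha^2/\gamma\le1-(1-\sigma)\bar\alpha/2.\qquad∎$$

**Corollary 1** *Let $(x_0,y_0)\in\mathcal N$. Take $q:=3/2$ if $\sigma>1/3$, and $q:=(1-\sigma/L)/(1-\sigma)$ otherwise. Then the number of iterations of the long-step method is*

(i) *$O(\sqrt\Gamma n^2L)$ if $1/3<\sigma<1$;*

(ii) *$O(\sqrt\Gamma n^2L^2)$ if $\sigma=1/3$;*

(iii) *$O(\sqrt\Gamma n^2L^2\epsilon^{-\chi})$ if $0<\sigma<1/3$.*

*The bounds (i) and (ii) also hold from any $(x_0,y_0)\in\mathcal F_{++}$ satisfying*

$$\|x_0^{1/2}y_0x_0^{1/2}-\mu_0e\|\le\gamma^2\mu_0/(32n). \tag{18}$$

**Proof.** Apply Prop. 3 with $\rho_0=0$. If $\sigma>1/3$, then $\tau=(3\sigma-1)/2$ and $\delta=\gamma^2/(8n)$. If $\sigma\le1/3$, then $q\in[1,3/2]$, $\tau=\sigma/L$, and $3/2-q\le\chi+1/(2L)$, so that

$$\delta\ge\gamma^2\sqrt\sigma\,\epsilon^\chi/(16n).$$

This gives (i)–(iii). Under (18), take $\rho_0:=x_0\circ y_0-\mu_0e$ and apply (5) with $g=x_0y_0-\mu_0e$, noting that $\delta\ge\gamma^2/(32n)$ whenever $\sigma\ge1/3$. ∎

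For SDLP, a centered starting point can be obtained by self-dual embedding [3].

The guaranteed step size $\bar\alpha$ is small, so it is natural to ask whether the iterates return to $\mathcal N$ and take long steps. They do if the Jacobian is nonsingular at a solution. For SDLP, this holds under strict complementarity and primal and dual nondegeneracy [1].

**Proposition 4** *Suppose there is a solution $(x^*,y^*)$ at which $(u,v)\mapsto y^*\circ u+x^*\circ v$ maps $\mathcal F_0$ onto $\mathcal S$. Consider an infinite sequence of admissible moves with $\mu_k\to0$. Then there is a $C\ge1$ such that, for all large $k$ and all $\tilde\sigma\in[C\mu_k,\sigma]$, the unit AHO step from $(x_k,y_k)$ with centering parameter $\tilde\sigma$ ends in $\mathcal N$ and has gap at most $\tilde\sigma\mu_k+C\mu_k^2$.*

**Proof.** By the inverse function theorem, $(x^*,y^*)$ is an isolated zero of $x\circ y$ on $\mathcal F$. The solution set of a monotone problem is convex, so this is the only solution. By (12) with $(x',y')=(x_0,y_0)$, the iterates are bounded. Hence they converge to $(x^*,y^*)$.

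Let $h_k:=\|x_k\circ y_k\|$, so that $\sqrt n\mu_k\le h_k\to0$. By nonsingularity, there is a $C_1$ such that, for large $k$ and every centering parameter in $[0,1]$, the direction exists and satisfies $\|u\|^2+\|v\|^2\le C_1h_k^2$. Choose $k_0$ so that, in addition, $C_1h_k\le\sigma/2$ for $k\ge k_0$. For such $k$, a move of type (b) or (c) satisfies, by (3),

$$h_{k+1}\le(1-\alpha_k+\alpha_k\sigma/2)h_k+\alpha_k\sigma\sqrt n\,\mu_k.$$

A move of type (a) satisfies $h_{k+1}\le n\mu_{k+1}$. With (4), induction gives $h_k\le C_2\mu_k$ for $k\ge k_0$, where $C_2:=\max\{2n,\ h_{k_0}/\mu_{k_0}\}$.

The unit step with parameter $\tilde\sigma$ therefore gives

$$x_+\circ y_+=\tilde\sigma\mu_ke+u\circ v,\qquad\|u\circ v\|\le C_1C_2^2\mu_k^2.$$

Since $e$ is interior to $\mathcal C$, for large enough $C$ this matrix is positive definite and belongs to $\mathcal C$ whenever $\tilde\sigma\ge C\mu_k$. The bound on the gap follows as well.

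It remains to show that $x_+,y_+\in\mathcal S_{++}$. A common null vector $f\ne0$ of $x^*$ and $y^*$ would satisfy $f^T(y^*\circ u+x^*\circ v)f=0$ for all $(u,v)$, contradicting surjectivity. Thus $x^*+y^*$ is positive definite, and so is $x_++y_+$ for large $k$. If $x_+f=\lambda f$ with $f^Tf=1$, then $\lambda$ and $f^Ty_+f$ have positive sum and positive product $f^T(x_+\circ y_+)f$. Hence $\lambda>0$. The same argument applies to $y_+$. ∎

Prop. 3 does not depend on how a move of type (a) is found. So, for $\sigma>1/3$, the method may also try unit steps with the parameters $\tilde\sigma=\sigma,\sigma/2,\sigma/4,\dots$ that are at least $\mu_k$, and keep the best admissible move. This requires no further factorization, since the direction is affine in $\tilde\sigma$. The bound in Cor. 1(i) is retained, and under the nonsingularity assumption of Prop. 4 the gap converges Q-quadratically. [See [1, 2, 5] for earlier local results; the one in [5] does not require nondegeneracy.]

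We turn to lower bounds. The next proposition shows that the power $\epsilon^{-\chi}$ in Cor. 1(iii) is a property of the direction itself. The iterates are not required to stay in any neighborhood.

**Proposition 5** *Let $\sigma\in(0,1/3)$, $\beta\in(0,1/4]$, and $\epsilon\in(0,1/8]$. There are an SDLP with $n=3$ and a point $(x_0,y_0)\in\mathcal F_{++}$ with $\|x_0\circ y_0-\mu_0e\|\le\beta\mu_0$ such that any sequence of $K$ AHO steps from $(x_0,y_0)$ reaching $\mu_K\le\epsilon\mu_0$ has*

$$K\ge\frac{\sigma\beta}{128}\,\epsilon^{-\chi}.$$

**Proof.** Use blocks of sizes 2 and 1, and let $\mathcal F$ consist of the pairs

$$x=\begin{bmatrix}(a+g)/\epsilon&c+b&0\\ c+b&\epsilon&0\\0&0&c+b\end{bmatrix},\qquad y=\begin{bmatrix}\epsilon&b-c&0\\ b-c&(a-g)/\epsilon&0\\0&0&2(c-b)\end{bmatrix},$$

where $a,b,c,g$ are scalars. The matrices $x$ and $y$ range independently over affine subspaces whose parallel subspaces are orthogonal complements, so this is an SDLP. On $\mathcal F_{++}$ we have

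$$|b|<c,\qquad|g|<a,\qquad(c+b)^2<a+g. \tag{19}$$

Put $\bar a:=a+\epsilon^2$ and $h:=\bar ab-cg$. Then $\mu=2a/3$ and

$$x\circ y=\begin{bmatrix}a+g-(c^2-b^2)&h/\epsilon&0\\ h/\epsilon&a-g-(c^2-b^2)&0\\0&0&2(c^2-b^2)\end{bmatrix}.$$

Start at $a_0=3$, $c_0=1$, $g_0=\beta$, $b_0=\beta/\bar a_0$. This point is in $\mathcal F_{++}$ and has $h_0=0$ and $\mu_0=2$. Also $\|x_0\circ y_0-2e\|^2=2\beta^2+6b_0^4\le(2\beta)^2$, as required.

Write $\Delta a,\Delta b,\Delta c,\Delta g$ for the AHO direction, and put

$$\sigma':=\sigma+(1-\sigma)\epsilon^2/\bar a.$$

The diagonal entries of (1) give

$$\Delta a=-(1-\sigma)a=-(1-\sigma')\bar a,\qquad\Delta g=-g,\qquad 2(c^2-b^2)+4(c\Delta c-b\Delta b)=\sigma\mu.$$

The off-diagonal entry gives $\bar a\Delta b+b\Delta a-c\Delta g-g\Delta c=-h$. It follows that

$$\Delta b=-\sigma'b+\frac g{\bar a}\Delta c,\qquad\Big(c-\frac{bg}{\bar a}\Big)\Delta c=\frac{\sigma\mu}4-\frac{c^2}2+\Big(\frac12-\sigma'\Big)b^2. \tag{20}$$

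By (19), these equations have a unique solution everywhere on $\mathcal F_{++}$. Using $\bar ab=h+cg$, we find that a step of size $\alpha$ gives

$$\begin{aligned}h_+&=(1-\alpha)h+\alpha^2(\Delta a\Delta b-\Delta c\Delta g)\\&=(1-\alpha)h+\alpha^2\sigma'\big((1-\sigma')\bar ab+g\Delta c\big)\\&=(1-\alpha\sigma')(1-\alpha(1-\sigma'))h+\alpha^2\sigma'g\big((1-\sigma')c+\Delta c\big).\end{aligned}$$

Since $\bar a_+=(1-\alpha(1-\sigma'))\bar a$, the quantity $p:=h/\bar a$ satisfies

$$p_+=(1-\alpha\sigma')p+\alpha^2\sigma'g\big((1-\sigma')c+\Delta c\big)/\bar a_+. \tag{21}$$

Now consider a sequence as in the statement. We may assume that $K$ is the first index with $\mu_K\le\epsilon\mu_0$ and, after shortening the last step, that $a_K=3\epsilon$. Let $\pi_k:=\prod_{j<k}(1-\alpha_j)$. Then $g_k=\beta\pi_k$ and $0\le\pi_k\le a_k/3$. Throughout the sequence we thus have

$$0\le g/\bar a\le1/10,\qquad\epsilon^2/\bar a\le\epsilon/3\le1/24,\qquad\sigma\le\sigma'\le13/36.$$

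By (19) and (20), $\Delta c\ge-5c/9$. Consequently $c_k\ge\pi_k$ and $(1-\sigma')c+\Delta c\ge c/12$.

Let $\theta:=\sigma/(1-\sigma)+\epsilon<1$. Since $\sigma'\le\theta(1-\sigma)$, concavity of $t\mapsto t^\theta$ gives

$$1-\alpha\sigma'\ge(1-\alpha(1-\sigma))^\theta=(\mu_+/\mu)^\theta. \tag{22}$$

Using $p_0=0$ and $\bar a_+\le4$ in (21), we obtain $p_k\ge0$ and

$$p_{k+1}\ge(\mu_{k+1}/\mu_k)^\theta p_k+\sigma\beta(\alpha_k\pi_k)^2/48.$$

Now $\sum_{k<K}\alpha_k\pi_k=1-\pi_K\ge7/8$, so the Cauchy–Schwarz inequality yields

$$p_K\ge\frac{\sigma\beta\epsilon^\theta}{48}\sum_{k<K}(\alpha_k\pi_k)^2\ge\frac{\sigma\beta\epsilon^\theta}{64K}.$$

On the other hand, (19) gives $p_K\le b_K<(c_K+b_K)/2<\sqrt{3\epsilon/2}$. Since $\theta-1/2=\epsilon-\chi$ and $\epsilon^\epsilon\ge8^{-1/8}>3/4$, the bound on $K$ follows. ∎

The same proof allows the centering parameter to vary from step to step within $[\sigma_1,\sigma]$, where $\sigma_1>0$, with $\sigma_1\beta/128$ as the constant. For fixed rational $\beta$ and $\epsilon$ a power of $1/2$, the problem and its starting point have $O(L)$ bits. The lower bound is then exponential in the size of the input.

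**Corollary 2** *Fix $n\ge3$, $\gamma$, $\Gamma$, and $\sigma\in(0,1)$. Let $K^*(\epsilon)$ be the supremum, over all block structures and problems of order $n$ and all starting points in $\mathcal N$, of the least number of AHO steps that multiply the gap by at most $\epsilon$. Then*

$$\lim_{\epsilon\to0}\frac{\ln K^*(\epsilon)}{\ln(1/\epsilon)}=\max\Big\{0,\ \frac{1-3\sigma}{2(1-\sigma)}\Big\}.$$

*Moreover, $K^*(\epsilon)$ is bounded by a polynomial in $\ln(1/\epsilon)$ if and only if $\sigma\ge1/3$.*

**Proof.** The upper bounds follow from Cor. 1, with only AHO steps used. For the lower bound when $\sigma<1/3$, apply Prop. 5 with $\beta:=\min\{1/4,\ 1-\gamma,\ \Gamma-1\}$, so that the starting point is in $\mathcal N$. If $n>3$, append scalar blocks in which $y_{ii}=1$ is fixed and $x_{ii}$ is free and initially equal to $\mu_0$. By (3), these blocks keep $x_{ii}=\mu$ and do not affect the others. ∎

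For example, $\sigma=1/4$ gives the exponent $1/6$, and $\sigma=1/10$ gives $7/18$.

Our last proposition treats the starting points allowed by (18). For small $\beta$ they satisfy the existence condition of Monteiro and Zanjacomo [10] with room to spare.

**Proposition 6** *Let $\beta\in(0,1)$ and $\zeta>0$. Consider the SDLP given by*

$$x=\begin{bmatrix}a/\zeta&b\\b&\zeta\end{bmatrix},\qquad y=\begin{bmatrix}\zeta&0\\0&c/\zeta\end{bmatrix},$$

*where $a,b,c$ are scalars. Start at $a=c=1$, $b=\beta$, where $\mu_0=1$ and $x_0y_0$ has eigenvalues $1\pm\beta$.*

(i) *If $0\le\sigma<1/3$ and $\zeta$ is sufficiently small, then there is a $\mu_*>0$ such that every sequence of AHO steps has $\mu_k\ge\mu_*$ for all $k$.*

(ii) *If $\sigma=1/3$ and $\zeta=\epsilon\le1/8$, then reaching $\mu_K\le\epsilon$ requires $K\ge L^2/(10\ln(2/\beta))$ AHO steps.*

**Proof.** The matrix $x\circ y$ has diagonal entries $a,c$ and off-diagonal entry $b(c+\zeta^2)/(2\zeta)$. Hence (1) preserves $a=c=\mu$, and a step of size $\alpha$ gives

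$$\mu_+=(1-\alpha(1-\sigma))\mu,\qquad b_+=(1-\alpha\sigma')b,\qquad\sigma':=\sigma+(1-\sigma)\frac{\zeta^2}{\mu+\zeta^2}.$$

Positive definiteness of $x$ requires $b^2<\mu$.

(i) Choose $\theta$ with $\sigma/(1-\sigma)<\theta<1/2$. Put $\mu_*:=\beta^{2/(1-2\theta)}$, and let $\zeta^2\le(\theta-\sigma/(1-\sigma))\mu_*$. If $\mu_0,\dots,\mu_k\ge\mu_*$, then $\sigma'\le\theta(1-\sigma)$ at these iterates, and (22) gives $b_{k+1}\ge\beta\mu_{k+1}^\theta$. Together with $b_{k+1}^2<\mu_{k+1}$, this implies $\mu_{k+1}>\mu_*$. The claim follows by induction.

(ii) As before, we may assume $\mu_K=\epsilon$. Let $t_k:=\mu_{k+1}/\mu_k\in[1/3,1)$. Since $\zeta^2/(\mu_k+\zeta^2)\le\epsilon$,

$$\frac{b_{k+1}}{b_k}\ge\frac{1+t_k}2-\epsilon(1-t_k)\ge\frac{1+t_k}2\big(1-2\epsilon(1-t_k)\big)\ge\frac{1+t_k}2\,t_k^{2\epsilon}.$$

We have $(1+t)/(2\sqrt t)=\cosh(\frac12\ln t)$ and $\epsilon^{2\epsilon}>1/2$. Multiplying over $k$ and using the convexity of $\ln\cosh$, we obtain

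$$1>\frac{b_K}{\sqrt{\mu_K}}\ge\frac\beta2\cosh^K\Big(\frac L{2K}\Big).$$

Here $L/(2K)\le\frac12\ln3<1$, and $\ln\cosh s\ge2s^2/5$ on $[0,1]$. Hence $L^2/(10K)\le\ln(2/\beta)$. ∎

For small $\beta$, the starting point in Prop. 6 satisfies (18). Thus the factor $L^2$ in Cor. 1(ii) cannot be improved for such starting points. The problem itself has a unique solution, at which the Jacobian is nonsingular. In case (i), the same problem and starting point that defeat every choice of step sizes are solved at a linear rate by the long-step method with any fixed $\sigma\in(1/3,1)$.
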